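\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbF}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\calG}{\mathcal G}
\newcommand{\calO}{\mathcal O}
\newcommand{\calT}{\mathcal T}
\newcommand{\calW}{\mathcal W}
\newcommand{\oeta}{\overline{\eta}}
\newcommand{\hp}{\widehat p}
\newcommand{\one}{{\bf 1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{An extremal property of Poisson arrivals\\ in constrained optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study perpetual calls and puts on a geometric Brownian motion, with drift $\mu$ and discount rate $r$, that can be exercised only at the jump times of a Cox process. The intensity is an arbitrary stationary process with finite mean, independent of the price, and the holder may know its whole path in advance. We prove that, on the waiting region of the Poisson problem with the same mean rate, the option is worth at most its explicit Poisson value. This holds for every mean rate for calls with $\mu\le0$ and for puts with $0\le\mu\le r$. For the remaining drifts $\mu<r$, it holds when the mean rate is at least an explicit constant. In these cases, if the intensity is bounded, the inequality is strict unless the intensity is constant, and we also obtain a sharp bound on the mean of the optimal threshold. The proof rests on a correlation inequality for Brownian motions on the two sides of a stationary moving boundary. For a power payoff, we show that the comparison can fail.
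\end{abstract}

\section{Introduction}
The basic timing problem of real options theory, due to McDonald and Siegel \cite{MS86} (see also \cite{DP94}), is
\begin{equation}\label{intro}
\sup_{\tau\in\calT}\E\left[e^{-r\tau}\pi(X_\tau)\right],\qquad dX_t=X_t(\mu\,dt+\sigma\,dW_t),\quad X_0=x.
\end{equation}
Here $\pi(x)=x-K$ for an investment (a call), and $\pi(x)=K-x$ for an exit or a sale (a put). In an illiquid market, $\calT$ contains only times at which an opportunity to act arrives. Dupuis and Wang \cite{DW02} let the opportunities form a Poisson process and found the optimal threshold and the value in closed form. Arai and Takenaka \cite{AT22} added a second constraint: an opportunity is usable only while a two-state Markov chain $\theta$ is in regime $1$. They obtained explicit expressions involving the roots of quartic equations, and recovered the solution of \cite{DW02} as a limit.

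The two constraints of \cite{AT22} together say that opportunities arrive with a fluctuating intensity, proportional to $\one_{\{\theta_t=1\}}$. This leads to a question that concerns all such models at once. If the long-run frequency of opportunities is fixed, do fluctuations of liquidity make the option more valuable or less valuable? Two effects compete. Opportunities that come in clusters are partly wasted. On the other hand, a fluctuating intensity carries information: an investor who sees an illiquid period coming can relax the threshold before it starts, and can be more selective before a liquid period.

We show that, for calls and puts, the first effect dominates in a wide range of parameters, however much is known about the intensity. Let the intensity be any stationary process independent of $W$, with mean $\oeta$, and let its entire path be known at time $0$. No Markov property, time reversibility or ergodicity is required. Thus the model covers any number of liquidity regimes, observed or hidden, as well as cyclical and seasonal intensities. Let $x^*$ be the optimal threshold for the constant intensity $\oeta$. Our main result, Theorem \ref{main}, states that for $x$ on the waiting side of $x^*$,
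\begin{equation}\label{intro-main}
\sup_{\tau\in\calT}\E\left[e^{-r\tau}\pi(X_\tau)\right]\le\pi(x^*)\left(\frac{x}{x^*}\right)^{\gamma(0)},
\end{equation}
where the right-hand side, defined in Section 2, is the Poisson value. We prove this for every $\oeta$ for calls with $\mu\le0$ and for puts with $0\le\mu\le r$, which includes the standard perpetual American put. For calls with $0<\mu<r$ and puts with $\mu<0$, we prove it when $\oeta$ is at least an explicit constant. Under the same conditions, and for bounded intensities, we also identify the case of equality and compare the optimal thresholds.

We turn to related work. Nishihara \cite{N20} treated the regime constraint without random arrivals. Poisson opportunities have been studied for linear diffusions by Lempa \cite{L12}, for L\'evy models by P\'erez and Yamazaki \cite{PY18}, with a state-dependent rate by Hobson \cite{H21}, and for Hunt processes by Lange and Ralph \cite{LR26}. More general arrival processes appear in Menaldi and Robin \cite{MR16}, Dekker et al.\ \cite{DLSV23}, and Saarinen and Taipale \cite{ST26}. These papers characterize or compute the value for a given arrival process. We know of no earlier comparison that covers arbitrary stationary intensities. The model for (\ref{intro-main}) is a conjecture of Ross \cite{R78} in queueing theory, proved by Rolski \cite{R81}: among stationary Cox inputs with a given rate, the Poisson input minimizes the mean delay in a single-server queue. That result is a consequence of convexity, and no decision is adapted to the intensity there. No argument that ignores the form of the payoff can give (\ref{intro-main}). Indeed, Proposition \ref{counter} shows that a seasonal intensity can be strictly better than a constant one for the payoff $((K-x)^+)^4$.

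Our proof estimates the slope of the value function at the moving optimal threshold from both sides. The two estimates are linked by Proposition \ref{corr}, which says that the rates at which Brownian motions escape from the two sides of a stationary boundary are negatively correlated. It is in the spirit of the two-phase product inequalities of Alt, Caffarelli and Friedman \cite{ACF84} and Caffarelli \cite{C93}, although its proof does not use them. We borrow two standard devices: the monotonicity of Skorokhod reflection, as in Tanaka \cite{T79}, and the time averaging of logarithmic derivatives, as in Hutson, Shen and Vickers \cite{HSV01}.

Section 2 formulates the problem. Section 3 constructs the value function and the optimal threshold for a bounded intensity. Section 4 establishes the correlation inequality, and Section 5 proves the main theorem. Section 6 examines very frequent and very rare opportunities, and Section 7 lists what remains open.

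\section{Preliminaries and problem formulation}
Let $r,\sigma,K>0$, and let $X$ be as in (\ref{intro}). We treat two cases together:
\[
\text{the call: }\ \pi(x)=x-K,\ \ \mu<r;\qquad\qquad\text{the put: }\ \pi(x)=K-x,\ \ \mu\le r.
\]
Let $\eta=\{\eta_t\}_{t\in\R}$ be a nonnegative measurable stationary process with $\oeta:=\E[\eta_0]\in(0,\infty)$, and let $\calG$ be the $\sigma$-field that it generates. We work with a filtration $\bbF=\{\mathcal F_t\}_{t\ge0}$ satisfying the usual conditions, such that $\calG\subset\mathcal F_0$ and $W$ is an $\bbF$-Brownian motion. In particular, $W$ is independent of $\eta$. Opportunities are the jump times of a counting process $J$ such that $J_t-\int_0^t\eta_sds$ is an $\bbF$-martingale. Let $\calT$ be the set of $\bbF$-stopping times whose values are jump times of $J$ or $\infty$, and put
\[
v(x):=\sup_{\tau\in\calT}\E\left[e^{-r\tau}\pi(X_\tau)\one_{\{\tau<\infty\}}\right].
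\]
The expectation includes the average over $\eta$. An investor with less information has fewer stopping times, so every upper bound on $v$ applies to that investor too.

Let $Q(z):=\frac12\sigma^2z(z-1)+\mu z-r$. For $s\ge0$, let $\gamma_-(s)<0<\gamma_+(s)$ be the solutions of $Q(z)=s$. We write $\gamma=\gamma_+$ for the call and $\gamma=\gamma_-$ for the put, and define
\begin{equation}\label{DW}
x^*:=K\,\frac{\gamma(0)}{\gamma(0)-1}\cdot\frac{\gamma(\oeta)-1}{\gamma(\oeta)},\qquad v^*(x):=\pi(x^*)\left(\frac{x}{x^*}\right)^{\gamma(0)}.
\end{equation}
The waiting region is $\calW:=(0,x^*]$ for the call and $\calW:=[x^*,\infty)$ for the put. When $\eta\equiv\oeta$, the optimal threshold is $x^*$ and $v=v^*$ on $\calW$. This is the solution of Dupuis and Wang \cite{DW02}, which we rederive in Lemma \ref{flat}. The main theorem needs the following condition.

\begin{ass}\label{A}
For the call, either $\mu\le0$ or $\oeta\ge Q(2-2\gamma_-(0))$. For the put, either $\mu\ge0$ or $\oeta\ge Q(1-2\gamma_+(0))$.
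\end{ass}

We now pass to coordinates in which the two cases coincide. Changing the units of time and money, we may take $\sigma=K=1$. Put
\[
m:=\mu-\tfrac12,\qquad\alpha:=\sqrt{m^2+2r},\qquad\kappa:=\sqrt{\alpha^2+2\oeta}.
\]
Let $(y,a):=(\log x,m+1)$ for the call and $(y,a):=(-\log x,-m)$ for the put. Then
\begin{equation}\label{change}
\pi(x)=x^{-m}G(y),\qquad\left(\tfrac12x^2\partial_x^2+\mu x\partial_x-r\right)\big(x^{-m}V(y)\big)=\tfrac12x^{-m}\left(V''-\alpha^2V\right)(y)
\end{equation}
for any $C^2$-function $V$, where $G(y):=e^{ay}-e^{(a-1)y}$. We shall use the constants
\[
\beta:=\alpha-a+1>1,\qquad c:=\alpha+a-1\ge0,\qquad k:=\kappa-a>\beta-1.
\]
In particular, $|a|<\alpha$. The triple $(\beta,c,k)$ equals $(\gamma_+(0),-\gamma_-(0),\gamma_+(\oeta)-1)$ for the call and $(1-\gamma_-(0),\gamma_+(0)-1,-\gamma_-(\oeta))$ for the put. In both cases, Assumption \ref{A} reads
\begin{equation}\label{A2}
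c\le\beta-1\qquad\text{or}\qquad k\ge2c+1.
\end{equation}
Finally, we define
\begin{gather*}
F(y):=e^{-\alpha y}G(y)=e^{-(\beta-1)y}-e^{-\beta y},\qquad h_a(y):=(c+1)(\beta-1)e^{ay},\\
h(y):=\alpha^2G(y)-G''(y)=h_a(y)-c\beta e^{(a-1)y}.
\end{gather*}
We have $F'(y)>0$ exactly when $y<\overline y:=\log\frac{\beta}{\beta-1}$. For such $y$,
\begin{equation}\label{zeta}
\frac{h(y)}{e^{\alpha y}F'(y)}=\zeta(y)-c,\qquad\frac{h_a(y)}{e^{\alpha y}F'(y)}=(c+1)\zeta(y),\qquad\text{where }\ \frac1{\zeta(y)}:=\frac{\beta}{\beta-1}e^{-y}-1.
\end{equation}
The point $x^*$ corresponds to the solution $b^*\in(0,\overline y)$ of $\zeta(b^*)=k$. The region $\calW$ corresponds to $y\le b^*$, and $v^*(x)=x^{-m}F(b^*)e^{\alpha y}$.

\section{Variational inequality}
In this section, $\eta$ is bounded by a constant $n$. By (\ref{change}), the variational inequality for a given path of $\eta$ takes the form
\begin{equation}\label{VI}
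V_t+\tfrac12V_{yy}-\tfrac12\alpha^2V+\eta_t(G-V)^+=0,\qquad(t,y)\in\R^2.
\end{equation}
We call a $\calG$-measurable stationary process $f=\{f(t)\}_{t\in\R}$ a \emph{stationary boundary} if $\sup|f|$ and the Lipschitz constant of $f$ are bounded by deterministic constants. All the stationary processes below are obtained from $\eta$ and from Brownian increments by constructions that commute with time shifts, so they are jointly stationary. Inside an expectation we often omit their time argument.

\begin{prop}\label{exist}
There is a $\calG$-measurable field $V$, stationary in $t$, which satisfies (\ref{VI}) for a.e.\ $t$ and has the following properties.
\begin{enumerate}
\item[(i)] $0\le V\le e^{ay}$. The functions $V,V_y,V_{yy}$ are continuous, $V$ is Lipschitz in $t$, and $|V_t|+|V_y|+|V_{yy}|\le Ce^{ay}$ for a deterministic $C$.
\item[(ii)] There is a stationary boundary $b\ge0$ such that $u:=G-V$ is negative for $y<b(t)$ and positive for $y>b(t)$. The slope $q(t):=u_y(t,b(t))$ lies between two positive deterministic constants.
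\end{enumerate}
\end{prop}

\begin{proof}
Let $(P_s)$ be the Brownian semigroup, and consider the equation
\begin{equation}\label{fixed}
V(t,\cdot)=\int_0^\infty e^{-(\alpha^2/2+n)s}P_s\big[(n-\eta_{t+s})V(t+s,\cdot)+\eta_{t+s}\big(V(t+s,\cdot)\vee G\big)\big]ds.
\end{equation}
In the norm $\sup e^{-ay}|V|$, the right-hand side is a contraction with constant $\vartheta:=n/(n+\frac12(\alpha^2-a^2))<1$. Regard $\widetilde V:=e^{-(a-1)y}V$ as a function of $S=e^y$, and note that $\widetilde G=S-1$. Suppose that $0\le\widetilde V\le S$ and that $\widetilde V$ is nondecreasing and $1$-Lipschitz in $S$. Then the image of $V$ has the same properties, with the bound $\vartheta S$ and the Lipschitz constant $\vartheta$. Hence so does the fixed point.

The bracket in (\ref{fixed}) and its $y$-derivative are $O(e^{ay})$. One more derivative can be placed on the heat kernel, at the integrable cost $O(1+s^{-1/2})$. This gives (i) and (\ref{VI}).

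The function $\widetilde u=S-1-\widetilde V$ has slope in $[1-\vartheta,1]$. It is nonpositive at $S=1$ and nonnegative at $S=1/(1-\vartheta)$. So it has a unique zero $e^{b(t)}$, which lies between these points, and the bounds on $q$ follow. The bound on $V_t$ and the lower bound on the slope make $b$ Lipschitz.
\end{proof}

It\^o's formula applies to $V$, as one sees by smoothing in $t$. Since $|a|<\alpha$, the process $e^{aW_t-\alpha^2t/2}$ tends to $0$ and has an integrable supremum. By the bound $V\le e^{ay}$, this justifies each use of optional sampling below.

Let $\widehat v(t,x):=x^{-m}V(t,y)$. Define the threshold process by $x^*_t:=Ke^{b(t)}$ for the call and $x^*_t:=Ke^{-b(t)}$ for the put.

\begin{prop}\label{verif}
We have $v(x)=\E[\widehat v(0,x)]$. It is optimal to stop at the first opportunity at which $X_t\ge x^*_t$ for the call, or $X_t\le x^*_t$ for the put.
\end{prop}

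\begin{proof}
Put $A_s:=e^{-rs}(\pi(X_s)-\widehat v(s,X_s))^+$. By (\ref{change}) and (\ref{VI}), the process $e^{-rt}\widehat v(t,X_t)+\int_0^t\eta_sA_sds$ is a local martingale. We have $0\le\widehat v\le x$ for the call and $0\le\widehat v\le1$ for the put, so this local martingale has an integrable supremum and its first term tends to $0$. For $\tau\in\calT$,
\begin{equation}\label{ver}
\E\left[e^{-r\tau}\pi(X_\tau)\one_{\{\tau<\infty\}}\right]\le\E\left[e^{-r\tau}\widehat v(\tau,X_\tau)\one_{\{\tau<\infty\}}+\int_{(0,\tau]}A_s\,dJ_s\right].
\end{equation}
Replacing $dJ_s$ by its compensator $\eta_sds$ shows that the right-hand side equals $\E[\widehat v(0,x)]$. The stated rule gives equality in (\ref{ver}).
\end{proof}

\begin{lem}\label{flat}
If $b$ is a deterministic constant, then $V=F(b)e^{\alpha y}$ for $y\le b$, and
\begin{equation}\label{flat-eq}
e^{\alpha b}F'(b)=\int_0^\infty e^{-\int_0^s\eta_tdt}\,\Gamma_b(s)\,ds,\qquad\Gamma_b(s):=e^{-\alpha^2s/2}\int_0^\infty\frac{ze^{-z^2/2s}}{\sqrt{2\pi s^3}}\,h(b+z)\,dz.
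\end{equation}
If $\eta\equiv\oeta$, then $b\equiv b^*$, and $v=v^*$ on $\calW$.
\end{lem}

\begin{proof}
Optional sampling at the hitting time of $b$ gives the first claim, and so $q=e^{\alpha b}F'(b)$. Above the boundary, whether or not it is constant, (\ref{VI}) reads
\begin{equation}\label{u-eq}
u_t+\tfrac12u_{yy}-\left(\tfrac12\alpha^2+\eta_t\right)u+\tfrac12h=0.
\end{equation}
Write $u(0,\cdot)$ by the Feynman--Kac formula for Brownian motion killed at $b$, and differentiate the killed heat kernel at $y=b$. This shows that $q(0)$ equals the integral in (\ref{flat-eq}).

If $\eta\equiv\oeta$, then $V$ is deterministic and independent of $t$, so $b$ is constant. Also $b<\overline y$, because $q>0$. The integral in (\ref{flat-eq}) is then
\[
\int_0^\infty e^{-\kappa z}h(b+z)\,dz=\frac{h(b)}{k+1}+\frac{h_a(b)}{k(k+1)}.
\]
By (\ref{zeta}), $k(k+1)=k(\zeta(b)-c)+(c+1)\zeta(b)$, that is, $\zeta(b)=k$.
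\end{proof}

\section{Brownian motion and a stationary boundary}
In this section, $\kappa$ and $\alpha$ may be any positive numbers. We begin with a standard fact.

\begin{lem}\label{zero}
If $Y_0$ and $Y_1$ are identically distributed real random variables and $(Y_0-Y_1)^-$ is integrable, then $\E[Y_0-Y_1]=0$.
\end{lem}

\begin{proof}
Truncate both variables at $\pm j$. The difference of the truncations has mean zero, and its positive and negative parts increase to those of $Y_0-Y_1$ as $j\to\infty$.
\end{proof}

Let $B$ be a two-sided Brownian motion independent of $\calG$. For a stationary boundary $f$, define
\[
M_t:=\sup_{s\ge t}\{f(s)-B_s-\kappa s\},\qquad Z_t:=M_t+B_t+\kappa t\ge f(t),\qquad dL_t:=-dM_t.
\]
The process $M$ is continuous and nonincreasing, and the stationary random measure $L$ is carried by $\{t:Z_t=f(t)\}$. Read backward in time, $Z$ is a Brownian motion with drift $-\kappa$ reflected at $f$, and $L$ is its local time. Put
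\[
\varphi^f_\kappa(t,y):=\bbP(Z_t<y\mid\calG)=\bbP\big(y+W_s+\kappa s>f(t+s)\text{ for all }s\ge0\mid\calG\big).
\]

\begin{lem}\label{density}
The limit
\[
p^f_\kappa(t):=\lim_{z\downarrow0}\frac{\varphi^f_\kappa(t,f(t)+z)}{2\kappa z}
\]
exists, is continuous in $t$, and is at most $1+\Lambda/\kappa$, where $\Lambda$ is a Lipschitz constant for $f$. Moreover,
\begin{equation}\label{dens-eq}
\E[dL_t\mid\calG]=\kappa\,p^f_\kappa(t)\,dt,\qquad\E\big[p^f_\kappa\big]=1,\qquad\E\left[\int_0^1p^f_\kappa(t)f'(t)\,dt\right]\le0.
\end{equation}
\end{lem}

\begin{proof}
Write $\varphi$ and $p$ for short. As a survival probability, $\varphi$ is a smooth solution of $\varphi_t+\kappa\varphi_y+\frac12\varphi_{yy}=0$ on $\{y>f(t)\}$. It tends to $0$ as $y\downarrow f(t)$, because $f$ is Lipschitz. It tends to $1$ as $y\to\infty$, uniformly in $t$, because $f$ is bounded. Interior estimates give $\varphi_y\to0$ as $y\to\infty$. The strong maximum principle, applied to $\varphi_y\ge0$, gives $\varphi_y>0$.

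For $w\in(0,1)$, define the level curve $\xi(t,w)$ by $\varphi(t,\xi(t,w))=w$, and put $D(t,w):=\varphi_y(t,\xi(t,w))$. Given $\calG$, the number $\xi(t,w)$ is the $w$-quantile of $\sup_{s\ge0}\{f(t+s)-W_s-\kappa s\}$. Hence $\xi(\cdot,w)$ is a stationary boundary with $|\xi_t|\le\Lambda$. Differentiating the definition of $\xi$, and using the equation for $\varphi$ and $D(t,1-)=0$, we get
\begin{equation}\label{hodo}
\xi_w=\frac1D,\qquad D_w=2(\xi_t-\kappa),\qquad D(t,w)=2\int_w^1\big(\kappa-\xi_t(t,w')\big)dw'.
\end{equation}
So $D$ is Lipschitz in $w$, uniformly in $t$. It follows that $p$ exists and is continuous, with
\[
\kappa p(t)=\tfrac12D(t,0+)=\kappa-\int_0^1\xi_t(t,w)\,dw.
\]
This gives the bound on $p$. Since $\E[M_t\mid\calG]=\int_0^1\xi(t,w)dw-\kappa t$, it also gives the first identity in (\ref{dens-eq}). The second holds because $\E[\xi_t]=0$ by stationarity.

Next, (\ref{hodo}) yields
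\[
\partial_w(\xi_tD)=2\xi_t^2-2\kappa\xi_t-\partial_t\log D.
\]
Integrate this over $[0,1]\times[w_1,w_2]$, where $0<w_1<w_2<1$, and take expectations. The last term gives an increment of the stationary process $\int_{w_1}^{w_2}\log D(t,w)dw$. This increment is bounded, since all the other terms are, so it has mean zero by Lemma \ref{zero}. Therefore
\[
I(w):=\E\left[\int_0^1\xi_t(t,w)D(t,w)\,dt\right]
\]
is nondecreasing. As $I(1-)=0$, we have $I\le0$. When $w\downarrow0$, $D(\cdot,w)\to2\kappa p$ uniformly. Also $\xi(\cdot,w)\to f$ with derivatives bounded by $\Lambda$, so $\xi_t(\cdot,w)\to f'$ weakly in $L^2[0,1]$. The inequality in (\ref{dens-eq}) follows by bounded convergence.
\end{proof}

A constant boundary has $\varphi^f_\kappa(t,f+z)=1-e^{-2\kappa z}$, and so $p^f_\kappa\equiv1$.

\begin{lem}\label{mono}
Let $f_1$ and $f_2$ be jointly stationary boundaries, and let $\Psi$ be continuous and nondecreasing. Then
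\[
\E\left[\big(p^{f_1}_\kappa-p^{f_2}_\kappa\big)\Psi(f_1-f_2)\right]\ge0.
\]
In particular, $\E[p^f_\kappa\Psi(f)]\ge\E[\Psi(f)]$ for every stationary boundary $f$.
\end{lem}

\begin{proof}
Construct $(Z^i,L^i)$ from $f_i$, $i=1,2$, with the same $B$. The process $\Delta:=Z^1-Z^2$ is bounded, continuous and stationary, and $d\Delta=dL^2-dL^1$. Thus $\int_0^1\Psi(\Delta)(dL^1-dL^2)$ is an increment of a bounded stationary process, and has mean zero. We have $\Delta\le f_1-f_2$ on the support of $L^1$, and $\Delta\ge f_1-f_2$ on the support of $L^2$. Hence
\[
\int_0^1\Psi(f_1-f_2)(dL^1-dL^2)\ge\int_0^1\Psi(\Delta)(dL^1-dL^2).
\]
Take expectations and use (\ref{dens-eq}). The last claim is the case $f_2=0$.
\end{proof}

The number $p^f_\kappa(t)$ measures how easily a Brownian motion escapes upward from $(t,f(t))$, and $p^{-f}_\alpha(t)$ measures how easily one escapes downward. Both have mean one. The next proposition says that they are negatively correlated.

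\begin{prop}\label{corr}
For every stationary boundary $f$ and all $\kappa,\alpha>0$, we have $\E\big[p^f_\kappa\,p^{-f}_\alpha\big]\le1$.
\end{prop}

\begin{proof}
We move $f$ downward through the level curves of the downward escape probability. Let $\xi$ and $D$ be as in the proof of Lemma \ref{density}, for the boundary $-f$ and the drift $\alpha$. Put $f_0:=f$ and $f_w:=-\xi(\cdot,w)$. These are stationary boundaries with a common Lipschitz constant. By (\ref{hodo}),
\[
\partial_wf_w=-\frac1D,\qquad D_w=-2(f_w'+\alpha),\qquad0<D\le C(1-w),\qquad D(\cdot,0+)=2\alpha p^{-f}_\alpha,
\]
for a deterministic $C$. Let $\ve=1/l$ for a large integer $l$. For $0\le j\le l-2$, define at time $0$
\[
p_j:=p^{f_{j\ve}}_\kappa,\qquad g_j:=\frac{\ve}{f_{j\ve}-f_{(j+1)\ve}}.
\]
The $p_j$ are uniformly bounded. The variable $g_j$ is the harmonic mean of $D(0,\cdot)$ over $[j\ve,(j+1)\ve]$, so $g_j\le C$. Lemma \ref{mono} with $\Psi(z)=-\ve/\max(z,\ve/C)$ gives $\E[p_jg_j]\le\E[p_{j+1}g_j]$ for $j<l-2$. Summing these inequalities,
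\begin{equation}\label{sum}
\E[p_0g_0]\le\E[p_{l-2}\,g_{l-2}]+\sum_{j=1}^{l-2}\E[p_j(g_{j-1}-g_j)].
\end{equation}

Write $g_{j-1}-g_j=2\ve(f_{j\ve}'+\alpha)+e_j$. Since $D$ is Lipschitz in $w$, we have $|e_j|\le C'\ve$ for a deterministic $C'$. Since $D$ is smooth and positive, $e_j=o(\ve)$ for each path, uniformly for $j\ve$ in compact subsets of $(0,1)$. Hence $\sum_j\E|e_j|\to0$ by bounded convergence. Moreover, (\ref{dens-eq}) for the smooth boundary $f_{j\ve}$ gives $\E[p_j(f_{j\ve}'+\alpha)]\le\alpha$. So the sum in (\ref{sum}) is at most $2\alpha+o(1)$. Finally, $g_{l-2}\le2C\ve$, and $g_0\to2\alpha p^{-f}_\alpha$ boundedly. Letting $l\to\infty$ in (\ref{sum}) completes the proof.
\end{proof}

\section{Comparison with Poisson arrivals}
We can now state and prove the main result.

\begin{thm}\label{main}
Suppose that Assumption \ref{A} holds, and let $\eta$ be any stationary intensity with mean $\oeta$.
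\begin{enumerate}
\item[(i)] $v(x)\le v^*(x)$ for $x\in\calW$, and $v(x)\le\pi(x)$ for $x\notin\calW$.
\item[(ii)] If $\eta$ is bounded, then the optimal threshold satisfies $\E[1/x^*_t]\ge1/x^*$ for the call, and $\E[x^*_t]\ge x^*$ for the put.
\item[(iii)] If $\eta$ is bounded and $x\in\calW$, then $v(x)=v^*(x)$ if and only if, almost surely, $\eta_t=\oeta$ for a.e.\ $t$.
\end{enumerate}
\end{thm}

\begin{proof}
The proof has six steps. We assume that $\eta$ is bounded until the last one.

Let $y_0$ be the smallest $y\ge0$ with $h(y)\ge0$. Then $h<0$ on $[0,y_0)$ and $h>0$ on $(y_0,\infty)$. Let $\calO$ be the interior of $\{t:b(t)\ge y_0\}$, and put
\[
f:=b\vee y_0,\qquad p:=p^f_\kappa,\qquad\hp:=p^{-f}_\alpha.
\]
Thus $f=b$ on $\calO$ and $f=y_0$ off $\calO$. If $c\le\beta-1$, then $y_0=0$ and $\calO=\R$. Otherwise, $0<y_0<\overline y$, $\zeta(y_0)=c$, and $k\ge2c+1$ by (\ref{A2}).

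\medskip
\noindent{\bf Step 1:} We estimate the slope $q$ from below the boundary. The claim is
\begin{equation}\label{left}
q\le e^{\alpha f}F'(f)\,\hp\quad\text{on }\calO,\qquad\qquad\hp\ge1\quad\text{off }\calO.
\end{equation}
In this step and the next, the path of $\eta$ is fixed. Off $\calO$, the function $f$ takes its minimum, so the second inequality follows by comparison with a constant boundary.

Let $t\in\calO$ and $y=f(t)-z$ with $z>0$. Put $Y_s:=y+W_s$, and let $\tau$ be the first $s$ with $Y_s=f(t+s)$. By (\ref{VI}), (\ref{u-eq}) and Tanaka's formula, the process $e^{-\alpha^2s/2}(V+u^+)(t+s,Y_s)$ is the sum of a local martingale, a nondecreasing process, and a process with drift $-\frac12e^{-\alpha^2s/2}h(Y_s)\one_{\{u>0\}}$. If $s<\tau$ and $u(t+s,Y_s)>0$, then $b(t+s)<Y_s<y_0$, so this drift is nonnegative. As $V+u^+=V\vee G$ equals $G$ on the graph of $f$, we obtain
\[
V(t,y)\le\E\left[e^{-\alpha^2\tau/2+\alpha Y_\tau}F(Y_\tau)\right].
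\]
On $[y_0,\infty)$ we have $F''+2\alpha F'=-e^{-\alpha y}h\le0$. Hence $F$ is a concave function of $-e^{-2\alpha y}$ there, and
\[
F(Y_\tau)\le F(f(t))+F'(f(t))\,\frac{1-e^{-2\alpha(Y_\tau-f(t))}}{2\alpha}.
\]
By Girsanov's theorem,
\[
\E\big[e^{-\alpha^2\tau/2+\alpha Y_\tau}\big]=e^{\alpha y},\qquad\E\big[e^{-\alpha^2\tau/2-\alpha Y_\tau}\big]=e^{-\alpha y}\big(1-\varphi^{-f}_\alpha(t,-y)\big).
\]
Since $\varphi^{-f}_\alpha(t,-y)=2\alpha\hp(t)z+o(z)$, these relations give
\[
e^{-\alpha y}V(t,y)\le F(f(t))+F'(f(t))(\hp(t)-1)z+o(z).
\]
Subtract $e^{-\alpha y}G(y)=F(f(t))-F'(f(t))z+o(z)$, and use $(V-G)(t,y)=q(t)z+o(z)$. This proves (\ref{left}). Because $q>0$, it also shows that $\hp>0$ and $F'(f)>0$ on $\calO$. Consequently,
\begin{equation}\label{range}
0\le b\le f<\overline y\quad\text{on }\R.
\end{equation}

\medskip
\noindent{\bf Step 2:} We estimate $q$ from above the boundary. For $t\le s$, put
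\[
E(t,s):=\exp\left\{-\int_t^s\left(\tfrac12\alpha^2+\eta_{t'}\right)dt'\right\}.
\]
Under $\E_{s,y}$, let $\{Y_t\}_{t\le s}$ be a Brownian motion that runs backward in time from $Y_s=y>f(s)$, and let $T:=\sup\{t<s:Y_t=f(t)\}$. Define a measure $\nu$ on $\R$ by
\[
\int\chi\,d\nu:=\int_\R\int_{f(s)}^\infty h(y)\,\E_{s,y}[E(T,s)\chi(T)]\,dy\,ds.
\]
We claim that
\begin{equation}\label{right}
\nu(dt)\le q(t)\,dt\quad\text{on }\calO.
\end{equation}

Brownian bridges are reversible, so for $\psi\ge0$,
\begin{equation}\label{dual}
\int_\R\int_{f(s)}^\infty h(y)\,\E_{s,y}\left[\int_T^sE(t,s)\psi(t,Y_t)\,dt\right]dy\,ds=\int_\R\int_{f(t)}^\infty\psi\,U\,dy\,dt.
\end{equation}
Here $U(t,y)$ is the expectation of $\int_t^{\tau}E(t,s)h(Y_s)ds$ for a forward Brownian motion $Y$ started from $(t,y)$, where $\tau$ is the time at which it hits $f$. Above $f$, both $u$ and $h$ are nonnegative and (\ref{u-eq}) holds. It\^o's formula therefore gives $0\le U\le2u$.

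Let $\chi\ge0$ be smooth with compact support in $\calO$. Put $j(z):=((1-z)^+)^3$ and $\psi_\ve(t,y):=\chi(t)j((y-f(t))/\ve)$. By It\^o's formula in backward time,
\[
\E_{s,y}[E(T,s)\chi(T)]=\psi_\ve(s,y)+\E_{s,y}\left[\int_T^sE(t,s)\left(-\partial_t+\tfrac12\partial_y^2-\tfrac12\alpha^2-\eta_t\right)\psi_\ve(t,Y_t)\,dt\right].
\]
Integrate this against $h(y)\,dy\,ds$ and use (\ref{dual}). The relevant support of $\psi_\ve$ has area $O(\ve)$. On it, $U=O(\ve)$ and $\partial_t\psi_\ve=O(1/\ve)$. Hence
\[
\int\chi\,d\nu\le\int\chi(t)\int_0^1\frac{u(t,b(t)+\ve z)}{\ve}\,j''(z)\,dz\,dt+O(\ve).
\]
Since $\int_0^1zj''(z)dz=1$, letting $\ve\downarrow0$ proves (\ref{right}).

\medskip
\noindent{\bf Step 3:} We eliminate $\eta$ except for its mean. Let $L$ be the local time of Section 4 for the boundary $f$ and the drift $\kappa$, and write
\[
\av{A}:=\frac1\kappa\E\left[\int_0^1A_t\,dL_t\right].
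\]
By (\ref{dens-eq}), $\av1=1$, and $\av A=\E[pA]$ if $A$ is stationary and $\calG$-measurable. Also, $L$ does not charge $\{p=0\}$, and $\E[dL_s/p(s)\mid\calG]\le\kappa\,ds$. We shall prove that
\begin{equation}\label{key}
k+1\ge\av{\one_\calO\frac{h(f)}{q}}+\frac1k\av{\one_\calO\sqrt{\frac{h_a(f)}{q}}}^2.
\end{equation}

Put $H_1(y):=e^{-\kappa y}h(y)$ and $H_2(y):=e^{-\kappa y}h_a(y)$. These satisfy $H_1'=-(k+1)H_1+H_2$ and $H_2'=-kH_2$. With $\Phi(t,s):=\int_t^s(\eta_{t'}-\oeta)dt'$, define the stationary processes
\[
R_i(t):=\int_t^\infty e^{-\Phi(t,s)}H_i\big(f(s)+L(t,s]\big)\frac{dL_s}{p(s)},\qquad i=1,2.
\]
We have $0<R_1\le R_2$. To see that $R_2$ is finite, note that $-\Phi(t,s)\le\oeta(s-t)$, that $L(t,s]/s\to\kappa$ as $s\to\infty$, and that
\[
k\kappa>(\kappa-\alpha)\kappa\ge\tfrac12(\kappa^2-\alpha^2)=\oeta.
\]
So the integrand decays exponentially, while $\int_t^\infty e^{-\ve s}dL_s/p(s)<\infty$ a.s.\ for every $\ve>0$. The $R_i$ are continuous and of locally finite variation, and
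\begin{align*}
-d\log R_1&=-(\eta_t-\oeta)\,dt+\left(-(k+1)+\frac{R_2}{R_1}+\frac{H_1(f)}{pR_1}\right)dL,\\
-d\log R_2&=-(\eta_t-\oeta)\,dt+\left(-k+\frac{H_2(f)}{pR_2}\right)dL.
\end{align*}
Integrate over $[0,1]$ and apply Lemma \ref{zero}. The terms containing $\eta$ have mean zero, so
\[
k+1=\av{\frac{R_2}{R_1}}+\av{\frac{H_1(f)}{pR_1}},\qquad k=\av{\frac{H_2(f)}{pR_2}}.
\]
With $N:=pe^{\kappa f}R_1$, the Cauchy--Schwarz inequality now gives
\begin{equation}\label{keyN}
k+1\ge\av{\frac{h(f)}{N}}+\frac1k\av{\sqrt{\frac{h_a(f)}{N}}}^2.
\end{equation}

It remains to replace $N$ by $q$. Let $\chi\ge0$ be a $\calG$-measurable process. For $z>0$, let $T_{s,z}$ be the largest $t<s$ at which the path $t\mapsto f(s)+z+B_t-B_s-\kappa(s-t)$ meets $f$. If $Z_s=f(s)$, then $T_{s,z}$ is also the largest $t$ with $L(t,s]=z$. Fubini's theorem and the substitution $z=L(t,s]$ therefore give
\[
\int\chi R_1\,dL=\int_\R\left\{\int_0^\infty H_1(f(s)+z)\,e^{-\Phi(T_{s,z},s)}\chi(T_{s,z})\,dz\right\}\frac{dL_s}{p(s)}.
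\]
Given $\calG$, the expression in braces depends only on the increments of $B$ before $s$, while the restriction of $L$ to $[s,\infty)$ depends only on those after $s$. By optional projection in backward time, we may replace the braces by their conditional mean when taking $\E[\,\cdot\mid\calG]$. Since $\frac12\kappa^2-\oeta=\frac12\alpha^2$, Girsanov's theorem gives, with $y=f(s)+z$,
\[
\E\left[e^{-\Phi(T_{s,z},s)}\chi(T_{s,z})\,\middle|\,\calG\right]=e^{\kappa y}\,\E_{s,y}\left[E(T,s)e^{-\kappa f(T)}\chi(T)\right].
\]
Hence
\[
\E\left[\int\chi R_1\,dL\,\middle|\,\calG\right]\le\kappa\int\chi e^{-\kappa f}d\nu.
\]
Let $A\ge0$ be $\calG$-measurable and vanish off $\calO$. Taking $\chi=Ape^{\kappa f}\one_{[0,1]}$ and using (\ref{right}), we get $\av{AN}\le\av{Aq}$. Now restrict both averages in (\ref{keyN}) to $\calO$, and insert the tangent-line inequalities
\[
N^{-1}\ge2q^{-1}-Nq^{-2},\qquad N^{-1/2}\ge\tfrac32q^{-1/2}-\tfrac12Nq^{-3/2}.
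\]
This proves (\ref{key}).

\medskip
\noindent{\bf Step 4:} We combine the two sides and prove (ii). Put $\rho:=k/\zeta(f)$, which is positive and bounded by (\ref{range}). Since $h(f)\ge0$, we have $k-c\rho\ge0$. By (\ref{zeta}) and (\ref{left}),
\[
\frac{h(f)}q\ge\frac{k-c\rho}{\rho\hp},\qquad\frac{h_a(f)}q\ge\frac{(c+1)k}{\rho\hp}\qquad\text{on }\calO.
\]
Substitute these in (\ref{key}) and use $s^2\ge2s-1$. Then add the inequality $k+1\ge(k+1)\av{\hp}$, which is Proposition \ref{corr}. The result is
\begin{equation}\label{Xi}
2k+c+3\ge\av\Xi,\qquad\Xi:=\one_\calO\left(\frac{k-c\rho}{\rho\hp}+\frac{2(c+1)}{\sqrt{\rho\hp}}\right)+(k+1)\hp.
\end{equation}
We claim that, pointwise,
\begin{equation}\label{point}
\Xi\ge2k+c+3+(k+c+1)(1-\rho).
\end{equation}
On $\calO$, the arithmetic--geometric mean inequality gives
\[
\frac1{\rho\hp}\ge3-\rho-\hp,\qquad\rho\hp+\frac2{\sqrt{\rho\hp}}\ge3,\qquad\hp+\frac2{\sqrt{\rho\hp}}\ge4-\rho.
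\]
Using these and $\rho^2\ge2\rho-1$, we obtain
\begin{align*}
\Xi&\ge k(3-\rho)+c\left(\rho^2-3\rho+\rho\hp+\frac2{\sqrt{\rho\hp}}\right)+\hp+\frac2{\sqrt{\rho\hp}}\\
&\ge k(3-\rho)+c(2-\rho)+4-\rho,
\end{align*}
which is (\ref{point}). Off $\calO$, we have $\rho=k/c\ge2+1/c$. The right-hand side of (\ref{point}) is then at most $k+2-(k+c+1)/c\le k+1$, while $\Xi\ge k+1$ by (\ref{left}). So (\ref{point}) holds there as well.

By (\ref{Xi}) and (\ref{point}), $\av\rho\ge1$. By the definition of $\zeta$, this means $\E[pe^{-f}]\ge e^{-b^*}$. Lemma \ref{mono} with $\Psi(z)=-e^{-z}$ now gives
\begin{equation}\label{thr}
\E\big[e^{-b}\big]\ge\E\big[e^{-f}\big]\ge\E\big[pe^{-f}\big]\ge e^{-b^*},
\end{equation}
which is (ii).

\medskip
\noindent{\bf Step 5:} We pass from the threshold to the value. Put $\Theta(y):=e^{-\alpha y}\E[V(0,y)]$. By (\ref{VI}), the process $e^{-\alpha^2t/2}V(t,y+W_t)$ is a supermartingale. Stop it when $y+W$ hits a level $y'>y$. This hitting time is independent of $\calG$, and $V$ is stationary in $t$, so $\Theta(y)\ge\Theta(y')$. Thus $\Theta$ is nonincreasing.

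The same process is a martingale until $y+W$ hits $b$. By Girsanov's theorem, for $z>0$,
\[
\Theta(-z)=\E[F(b(\tau_z))],\qquad\tau_z:=\inf\{t\ge0:W_t+\alpha t-b(t)\ge z\}.
\]
Extend $W$ to negative times, independently of $\calG$, and put $\ell_t:=\sup_{s\le t}\{W_s+\alpha s-b(s)\}$. Then $\ell_{-t}$ is the process $M_t$ of Section 4 for the boundary $t\mapsto-b(-t)$, the drift $\alpha$ and the Brownian motion $B_t=-W_{-t}$. By (\ref{range}), $F$ is increasing on the range of $b$. So (\ref{dens-eq}) and Lemma \ref{mono}, with $\Psi(z)=-F(-z)$ on $[-\overline y,0]$, give
\[
\E\left[\int_{\ell_0}^{\ell_t}F(b(\tau_z))\,dz\right]=\E\left[\int_0^tF(b(s))\,d\ell_s\right]\le\alpha t\,\E[F(b)].
\]
The process $F(b)$ is bounded, and $\E|\ell_0|+\E|\ell_t-\alpha t|=O(\sqrt t)$ as $t\to\infty$. So the left-hand side is $\int_0^{\alpha t}\Theta(-z)dz+O(\sqrt t)$. Dividing by $\alpha t$ and using the monotonicity of $\Theta$, we find that $\sup\Theta\le\E[F(b)]$.

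In the variable $s=e^{-y}$, the function $F$ equals $s^{\beta-1}(1-s)$. This is strictly concave and strictly decreasing on $[\frac{\beta-1}\beta,1]$. By (\ref{range}), (\ref{thr}) and Jensen's inequality,
\begin{equation}\label{chain}
\Theta(y)\le\E[F(b)]\le F(b^*),\qquad y\in\R.
\end{equation}
By Proposition \ref{verif}, this gives $v\le v^*$. At $y=b^*$ it gives $\E[u(0,b^*)]\ge0$. Since $e^{-(a-1)y}u$ increases in $y$, as shown in the proof of Proposition \ref{exist}, we also get $v\le\pi$ off $\calW$. This proves (i) for bounded $\eta$.

Suppose that $v(x)=v^*(x)$ for some $x\in\calW$. Then the second inequality in (\ref{chain}) is an equality, which forces $b\equiv b^*$. Under (\ref{A2}) we have $\zeta(b^*)=k>c$, so $h>0$ on $[b^*,\infty)$ and $\Gamma_{b^*}>0$. Identity (\ref{flat-eq}) holds with $b=b^*$ both for $\eta$ and for the constant intensity $\oeta$. Therefore
\[
\int_0^\infty\left(\E\left[e^{-\int_0^s\eta_tdt}\right]-e^{-\oeta s}\right)\Gamma_{b^*}(s)\,ds=0.
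\]
By the strict form of Jensen's inequality and continuity in $s$, almost surely $\int_0^s\eta_tdt=\oeta s$ for all $s\ge0$. Stationarity extends this to negative times. The converse is Lemma \ref{flat}, and (iii) is proved.

\medskip
\noindent{\bf Step 6:} Finally, let $\eta$ be unbounded. The intensity $\eta^n_t:=\eta_t\wedge n+\E[(\eta_0-n)^+]$ is bounded and stationary, with mean $\oeta$. Construct $\widehat v^{\,n}$ from it. Inequality (\ref{ver}) holds with $\widehat v^{\,n}$ and the original $J$. Since $\eta-\eta^n\le(\eta-n)^+$ and $\widehat v^{\,n}\ge0$, the proof of Proposition \ref{verif} gives
\[
v(x)\le\E[\widehat v^{\,n}(0,x)]+\E[(\eta_0-n)^+]\int_0^\infty e^{-rs}\,\E[\pi(X_s)^+]\,ds.
\]
The integral is finite, and the first term obeys the bounds in (i) by Step 5. Letting $n\to\infty$ completes the proof.
\end{proof}

\begin{rem}\rm
Consider the model of \cite{AT22} with the same drift and volatility in both regimes, as in Section 5 of that paper. The positive part of its payoff is a multiple of that of a call, and we normalize the multiple to one. Let $\lambda_i$ be the rate of leaving regime $i$, and let $v_i$ be the value function in regime $i$. Then $\oeta$ is the Poisson rate multiplied by $\lambda_0/(\lambda_0+\lambda_1)$. Under Assumption \ref{A}, Theorem \ref{main} gives
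\[
\frac{\lambda_1v_0(x)+\lambda_0v_1(x)}{\lambda_0+\lambda_1}<v^*(x),\qquad0<x\le x^*.
\]
The stationary average remains below $v^*$ with any finite number of liquidity regimes whose arrival rates are not all equal, and even if the investor is told all future switching times.

The lower bound on $\oeta$ in Assumption \ref{A} is moderate for common parameters. For a call with $\sigma=0.2$, it is about $0.30$ opportunities per year when $(r,\mu)=(0.04,0.01)$, and about $1.50$ when $(r,\mu)=(0.1,0.05)$.
\end{rem}

\section{Asymptotic behaviors}
\subsection{Frequent opportunities}
Assumption \ref{A} holds for every admissible drift once $\oeta$ is large. On $\calW$, the value of the unconstrained option is $v_\infty(x)=x^{-m}F(\overline y)e^{\alpha y}$. Theorem \ref{main} and Lemma \ref{flat} therefore determine the smallest possible cost of illiquidity. For $x\in\calW$ and large $\oeta$, the maximum over all stationary intensities with mean $\oeta$ is
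\[
\max_\eta\frac{v(x)}{v_\infty(x)}=\frac{F(b^*)}{F(\overline y)}=\left(1+\frac1k\right)^{\beta-1}\left(1-\frac{\beta-1}k\right)=1-\frac{\sigma^2\gamma(0)(\gamma(0)-1)}{4\oeta}+O\big(\oeta^{\,-3/2}\big).
\]
The last expression is written in the original units.

\subsection{Rare opportunities}
An expansion as $\oeta\to0$ shows that Theorem \ref{main} depends on the form of the payoff.

\begin{prop}\label{counter}
Let $0\le\mu\le r$ and $x\ge K$, and replace the payoff by $((K-x)^+)^4$. Let $\Upsilon$ be uniformly distributed on $[0,2\pi]$. There is an $\omega>0$ such that, for all sufficiently small $\oeta$, the intensity $\eta_t=\oeta(1+\cos(\omega t+\Upsilon))$ gives a strictly larger value at $x$ than the constant intensity $\oeta$.
\end{prop}

\begin{proof}
We use the coordinates of the put, so that $y\le0$ and the payoff becomes $G_4(y):=e^{ay}((1-e^{-y})^+)^4$. Let
\[
\mathcal R_\lambda g(y):=\frac1\lambda\int_\R e^{-\lambda|y-z|}g(z)\,dz
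\]
be the Brownian resolvent at the rate $\lambda^2/2$. Put $V_1:=\mathcal R_\alpha G_4$ and $V_2:=\mathcal R_\alpha(\one_{(0,\infty)}V_1)$.

Consider first the constant intensity. Since $G_4$ and $G_4'$ are $O(e^{ay})$, the contraction and verification arguments of Section 3 apply. They show that the value in these coordinates satisfies
\[
V=\oeta\,\mathcal R_\alpha(G_4-V)^+=\oeta V_1-\oeta\,\mathcal R_\alpha(G_4\wedge V).
\]
Thus $0\le V\le\oeta V_1$ and $V/\oeta\to V_1$. By dominated convergence, $V=\oeta V_1-\oeta^2V_2+o(\oeta^2)$.

For the seasonal intensity, stop at the first opportunity with a positive payoff. With $Y=y+W$, this rule earns
\[
\E\left[\int_0^\infty e^{-\alpha^2t/2}\,\eta_t\,G_4(Y_t)\exp\left\{-\int_0^t\eta_s\one_{\{Y_s>0\}}ds\right\}dt\right].
\]
We have $e^{-z}\ge1-z$ and $\E[\eta_s\eta_t]=\oeta^2(1+\frac12\cos\omega(t-s))$. With $\lambda:=\sqrt{\alpha^2+2i\omega}$, the earnings are therefore at least
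\[
\oeta V_1(y)-\oeta^2V_2(y)-\tfrac12\oeta^2\operatorname{Re}\mathcal R_\alpha\big(\one_{(0,\infty)}\mathcal R_\lambda G_4\big)(y).
\]
For $z'>0$,
\[
\frac1\lambda\int_0^\infty e^{-\alpha z-\lambda|z-z'|}dz=\frac{e^{-\alpha z'}}{i\omega}-\frac{e^{-\lambda z'}}{\lambda(\lambda-\alpha)},
\]
and the first term on the right is purely imaginary. Hence, for $y\le0$,
\[
-\operatorname{Re}\mathcal R_\alpha\big(\one_{(0,\infty)}\mathcal R_\lambda G_4\big)(y)=\frac{e^{\alpha y}}\alpha\operatorname{Re}\left[\frac1{\lambda(\lambda-\alpha)}\int_0^\infty e^{-\lambda z}G_4(z)\,dz\right].
\]
As $\omega\to\infty$, we have $\arg\lambda\to\pi/4$. Since $G_4(z)\sim z^4$ as $z\downarrow0$, the bracket is asymptotic to $24\lambda^{-7}$. Its real part is positive for large $\omega$, because $\cos(7\pi/4)>0$. Fix such an $\omega$ and compare the two expansions.
\end{proof}

\section{Conclusions}
We compared all stationary ways of supplying exercise opportunities through a Cox process with a given mean rate. For calls and puts on a geometric Brownian motion, under Assumption \ref{A}, the constant intensity gives the largest value throughout its waiting region, even against an investor who knows the whole path of the intensity. The formula of \cite{DW02} is thus a sharp upper bound there for a class of liquidity models that have no explicit solution in general.

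Three questions remain open. First, we have not settled the case of a call with $0<\mu<r$, or a put with $\mu<0$, when $\oeta$ is below the bound in Assumption \ref{A}. We know of no counterexample there. Second, outside $\calW$ we proved only $v\le\pi$, which is weaker than a comparison with the Poisson value. Third, our price dynamics do not depend on the state of liquidity. When the drift and the volatility also switch, as they may in \cite{AT22}, a different benchmark is needed.

\end{document}
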